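# The power of adaptivity in constrained sparse estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating an $s$-sparse vector in $\mathbb R^n$ from $m$ linear measurements in Gaussian noise, when each measurement vector must come from a given finite ensemble. If all unit vectors are allowed, adaptivity lowers the minimax mean squared error by at most a logarithmic factor. We study how large the gain can be under constraints, comparing minimax risks as $m\to\infty$. For every ensemble, measuring in $r$ stages loses at most a factor $1+(n-1)/r$ against full adaptivity. Whenever $Cr\log^3n\le s\le cn$, an ensemble of orthonormal vectors attains this bound up to logarithmic factors, and up to a constant when $r=1$. In that range the largest gain from adaptivity is therefore of order $n$, and every two-stage procedure can miss almost all of it. For every ensemble, the loss falls to $O(s\log n)$ once order $s\log n$ stages are allowed. One stage achieves the same bound if the adaptive competitor must handle $2s$-sparse vectors. This last bound is sharp up to logarithmic factors for $C\log n\le s\le cn/\log n$.

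## 1 Introduction

An instrument can rarely apply an arbitrary linear functional to a signal. It offers a fixed collection of measurements, and its user decides which to take and how often to repeat them. We ask how much is gained by basing these decisions on the data already collected, and how often the data must be consulted.

We observe
$$y_i=\langle a_i,x\rangle+z_i,\qquad i=1,\dots,m,$$
where $x\in\mathbb R^n$ has at most $s$ nonzeros, $n\ge2$, and the $z_i$ are independent $\mathcal N(0,\sigma^2)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.1 Sensing without constraints

If the $a_i$ may be any unit vectors and $s\le n/2$, the best nonadaptive designs have worst-case mean squared error of order $sn\log(n/s)\,\sigma^2/m$ for large $m$ [3]. Arias-Castro, Candès and Davenport [1] proved that no adaptive procedure does better than order $sn\,\sigma^2/m$; see also [6]. Much larger gains are possible when the nonzeros are strong [19]. In the minimax sense, however, adaptivity is worth at most a logarithm.

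Polynomial gains are known in other problems. These include recovery of structured supports [7], noiseless approximation in mixed norms [12] (see [15] for that literature), and best-arm identification in linear bandits [18]. The constructions in [12, 18] find an energetic block of coordinates and then measure it closely. In [18] this saves at most the square root of the dimension.

### 1.2 Sensing from an ensemble

Davenport, Massimino, Needell and Woolf [9] required the $a_i$ to lie in a finite ensemble $\mathcal M$, with repetitions allowed. They gave lower bounds for Fourier and restricted isometry ensembles. They also proposed a two-stage method based on optimal experimental design, and left its optimality open. Their work raises two questions about general ensembles: how much can adaptivity help, and do two stages capture the benefit?

An *$r$-stage procedure* takes at most $m$ measurements from $\mathcal M$ in $r$ batches. Each batch may depend on earlier batches and on internal randomness. Let
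$$R_r(s,m)=\inf\ \sup_{\|x\|_0\le s}\mathbb E\|\widehat x-x\|_2^2,\qquad \rho_r(s)=\inf_m\frac{m\,R_r(s,m)}{\sigma^2},$$
where the first infimum is over $r$-stage procedures. Thus $r=1$ means nonadaptive, possibly random, sensing, and $r=\infty$ means full adaptivity. By scaling, $\rho_r(s)$ does not depend on $\sigma$. Repeating measurements gives $R_r(s,km)\le R_r(s,m)/k$, so the second infimum is also the limit as $m\to\infty$.

Our results are as follows.

| Ratio | Upper bound for every ensemble | Lower bound for some ensemble |
|---|---|---|
| $\rho_1(s)/\rho_\infty(s)$ | $n$ | $cn$, if $C\log^3n\le s\le cn$ |
| $\rho_r(s)/\rho_\infty(s)$ | $1+(n-1)/r$ | $cn/(r\log^9n)$, if $Cr\log^3n\le s\le cn$ |
| $\rho_r(s)/\rho_\infty(s)$ for $r\ge Cs\log n$ | $Cs\log n$ | none proved here |
| $\rho_1(s)/\rho_\infty(2s)$ for $s\le n/2$ | $Cs\log(en/s)$ | $cs/\log^7n$, if $C\log n\le s\le cn/\log n$ |

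The ensembles in the first two rows consist of at least $n/2$ orthonormal vectors. For a complete orthonormal basis, uniform sampling and [1] show that the gain is at most logarithmic. Forbidding part of a basis can thus raise the value of adaptivity from at most order $\log n$ to order $n$.

### 1.3 Organization

Section 2 proves the three upper bounds. Section 3 shows how to encode a search problem in the estimation of arbitrary sparse vectors. Section 4 builds the ensembles with large gains, and Section 5 discusses what remains open.

## 2 Limits on the gain from adaptivity

We use the Kiefer–Wolfowitz theorem [14]: there is a probability vector $\pi$ on $\mathcal M$, supported on at most $n^2$ points, such that
$$n\sum_{b\in\mathcal M}\pi_b\,bb^T\succeq aa^T\qquad\text{for all }a\in\mathcal M.\tag{1}$$

**Theorem 1.** *For every ensemble and every adaptive procedure with $m$ measurements, there is an $r$-stage procedure with at most $(n+r-1)\lceil m/r\rceil+n^2$ measurements whose output has the same law for every $x\in\mathbb R^n$. Consequently,*
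$$\rho_r(s)\le\Big(1+\frac{n-1}{r}\Big)\rho_\infty(s).$$

The simulation is exact, so it also preserves the gains available at high signal-to-noise ratio. It draws measurements from a reserve and then replenishes the reserve. The proof combines Gaussian data splitting [16] with the idea of serving a sequential algorithm from stored observations, as in [13].

*Proof.* A *reserve of size $G\succeq0$* is a vector $\xi\sim\mathcal N(Gx,\sigma^2G)$. Suppose $G\succeq aa^T$. Then $a$ lies in the range of $G$ and $\ell=a^TG^\dagger a\le1$. For an independent standard normal $g$, set
$$y=a^TG^\dagger\xi+\sigma\sqrt{1-\ell}\,g,\qquad \xi'=\xi-ay.$$
Then $y\sim\mathcal N(\langle a,x\rangle,\sigma^2)$ and $\operatorname{Cov}(\xi,y)=\sigma^2a$. Hence $\xi'$ is a reserve of size $G-aa^T$ that is independent of $y$. Conversely, if $y'$ is a fresh measurement with vector $a$, then $\xi'+ay'$ is a reserve of size $G$.

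Let $q=\lceil m/r\rceil$. In the first batch, measure each $a$ exactly $\lceil nq\pi_a\rceil$ times. The sum $\sum_ia_iy_i$ is a reserve whose size $G_0$ satisfies $G_0\succeq q\,aa^T$ for all $a\in\mathcal M$. Averaging gives $G_0\succeq\sum_{i=1}^qa_ia_i^T$ for any $q$ vectors in $\mathcal M$.

We can therefore answer $q$ successive requests of the adaptive procedure from the reserve. In the next batch we measure those same $q$ vectors, which restores the size to $G_0$, and we repeat. By induction, the reserve has the stated law conditionally on the simulated history, so the simulation is exact. At most $r-1$ refills are needed. Letting $m\to\infty$ gives the second claim. ∎

For the next two results, let $P_x$ be the law of the transcript of a given procedure on the signal $x$. Put $\Gamma_x=\mathbb E_x\sum_ia_ia_i^T$ and $\|v\|_\Gamma^2=v^T\Gamma v$. The chain rule gives $\mathrm{KL}(P_y\|P_x)=\|x-y\|_{\Gamma_y}^2/2\sigma^2$, so by Pinsker's inequality
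$$\mathrm{TV}(P_y,P_x)\le\|x-y\|_{\Gamma_y}/2\sigma.\tag{2}$$
If the risk at $x$ is at most $R$, then $P_x(\|\widehat x-x\|_2\le2\sqrt R)\ge3/4$. Thus, if the risk is at most $R$ at both $x$ and $y$,
$$\|x-y\|_2>4\sqrt R\quad\Longrightarrow\quad\|x-y\|_{\Gamma_y}\ge\sigma.\tag{3}$$

**Theorem 2.** *For every ensemble and every $r\ge Cs\log n$, we have $\rho_r(s)\le Cs\log n\cdot\rho_\infty(s)$.*

With this many stages, the dimension enters the loss only through a logarithm. The argument is in the spirit of generalized binary search [8] and the estimation-to-decisions method [11]. It uses tempered likelihood weights as in [20].

*Proof.* Let $\sigma=1$ and $m\ge|\mathcal M|$. Fix an adaptive procedure with $m$ measurements and risk at most $R$ on $s$-sparse vectors. It suffices to attain risk $CR$ with $O(s\log n)$ batches of size at most $2m$.

Put $\|v\|_*=\sqrt m\max_{a\in\mathcal M}|\langle a,v\rangle|$. Applying (3) to multiples of two $s$-sparse vectors $x,y$ gives $\|x-y\|_2\le4\sqrt R\,\|x-y\|_*$.

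*Reduction to a finite set.* Measure each $a$ exactly $\lceil m\pi_a\rceil$ times, and let $\widetilde x$ be the $s$-sparse least squares estimate. By (1), $\|\widetilde x-x\|_*\le2\sqrt n\,\chi$, where $\chi^2$ is chi-squared with at most $n$ degrees of freedom. So $\|\widetilde x-x\|_*\le8n$ except with probability $n^{-4}$. Condition on a first batch for which this holds.

Let $\mathcal N$ be an $n^{-5}$-net, in $\|\cdot\|_*$, of the $s$-sparse vectors within $\|\cdot\|_*$-distance $8n$ of $\widetilde x$. A volume bound on each support gives $\log|\mathcal N|\le Cs\log n$. Let $x^\circ\in\mathcal N$ be nearest to $x$. We take $T=\lceil Cs\log n\rceil$ further batches. By (2), we may analyze them as if the signal were $x^\circ$, at a cost of $Cn^{-4}$ in probability.

*Choice of a batch.* Let $\mathcal L_t(v)$ be the likelihood of $v$ after $t$ of these batches, and let $\mu_t\propto\mathcal L_t^{1/2}$ on $\mathcal N$. To each $y\in\operatorname{conv}\mathcal N$ assign the minimizers over $\operatorname{conv}\mathcal N$ of
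$$y'\mapsto\mathbb E_{v\sim\mu_t}\|v-y'\|_{\Gamma_y}.$$
They form a nonempty compact convex set, and $\Gamma_y$ is continuous in $y$ by (2). Kakutani's theorem gives a fixed point $y_t$. For the next batch, round up the expected number of uses of each $a$ under $P_{y_t}$. The resulting matrix satisfies $A_t^TA_t\succeq\Gamma_{y_t}$.

Call $t$ *bad* if $D=\|y_t-x^\circ\|_{\Gamma_{y_t}}>1/4$. In that case $\mu_t$ puts mass more than $1/4$ at $\Gamma_{y_t}$-distance more than $1/12$ from $x^\circ$. Otherwise, moving from $y_t$ to $x^\circ$ would lower the objective by at least $\frac34(D-\frac16)-\frac14D>0$.

Let $Z_t=\sum_{v\in\mathcal N}(\mathcal L_t(v)/\mathcal L_t(x^\circ))^{1/2}$, so that $Z_0=|\mathcal N|$ and $Z_t\ge1$. Given the past,
$$\mathbb E\,[Z_{t+1}/Z_t]=\mathbb E_{v\sim\mu_t}\exp\big(-\|A_t(v-x^\circ)\|_2^2/8\big).$$
This is always at most $1$, and it is at most $1-c$ when $t$ is bad. If $B$ counts the bad indices, it follows that $\mathbb E(1-c)^{-B}\le|\mathcal N|$. Hence $B<T/2$ except with probability $n^{-4}$.

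*The estimate.* For each $t$, choose a point $p_t$ with $P_{y_t}(\|\widehat x-p_t\|_2\le2\sqrt R)>1/2$, if one exists. When $t$ is not bad, (2) shows that $x^\circ$ qualifies, and therefore $\|p_t-x^\circ\|_2\le4\sqrt R$.

Choose a point within $4\sqrt R$ of more than $T/2$ of the $p_t$, or $\widetilde x$ if there is none. Project it onto the Euclidean ball of radius $32n\sqrt R$ about $\widetilde x$. Except with probability $Cn^{-4}$, the error is at most $C\sqrt R$. It is always at most $32n\sqrt R+8\sqrt{nR}\,\chi$. By Cauchy–Schwarz, the exceptional event contributes at most $CR$ to the risk. ∎

A single stage does as well if the competitor must tolerate some uncertainty about the sparsity level.

**Theorem 3.** *For every ensemble and every $s\le n/2$, we have $\rho_1(s)\le Cs\log(en/s)\,\rho_\infty(2s)$.*

The proof uses the classical device of running an adaptive method on the zero signal [2].

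*Proof.* Take an adaptive procedure with $m$ measurements and risk at most $R$ on $2s$-sparse vectors. By (3) and scaling, $\|v\|_2^2\le16R\|v\|_{\Gamma_0}^2/\sigma^2$ for every $2s$-sparse $v$. Multiply its expected measurement counts under $P_0$ by $k$ and round up. This gives a matrix $A$ with at most $km+|\mathcal M|$ rows and $A^TA\succeq k\Gamma_0$.

The $s$-sparse least squares estimate satisfies $\|A(\widetilde x-x)\|_2\le2\max_{|\Lambda|=2s}\|\Pi_\Lambda z\|_2$, where $\Pi_\Lambda$ projects onto the span of the columns in $\Lambda$. By the chi-squared tail bound, the maximum has mean square at most $C\sigma^2s\log(en/s)$. The risk is therefore at most $CRs\log(en/s)/k$. Let $k\to\infty$. ∎

## 3 Building ensembles from linear constraints

### 3.1 Three kinds of measurement

Let $H$ and $W$ be matrices acting on $u\in\mathbb R^{n_0}$, and write $f(u)=u_1$. We want a problem in which $Hu$ is known almost exactly, $Wu$ is observed in noise, and only the error in $f(u)$ matters. For small $\delta>0$, put
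$$A=\begin{bmatrix}\delta^{-1}H\\ W\\ \delta I\end{bmatrix},\qquad D=\operatorname{diag}(1,\delta^2,\dots,\delta^2),\qquad \Phi=\gamma AD^{-1},$$
where $0<\gamma\le\delta^2$ is small enough that $\|\Phi\|\le1$.

Write $x=(\gamma^{-1}Du,\,w)$ with $w\in\mathbb R^{n-n_0}$. Then $\|x\|_0=\|u\|_0+\|w\|_0$, and
$$\gamma^2\|\widehat x-x\|_2^2=(\widehat u_1-u_1)^2+\delta^4\sum_{l>1}(\widehat u_l-u_l)^2+\gamma^2\|\widehat w-w\|_2^2.\tag{4}$$
From now on we set $\sigma^2=m$ and use (4) as the loss. The infimum over $m$ of the minimax risk is then $\gamma^2\rho_r(s)$, and $\gamma$ cancels in ratios.

We turn $\Phi$ into an ensemble in one of two ways.

**Orthonormal version.** Suppose $A$ has $N$ rows and $n\ge n_0+N+2s$. Take an orthogonal matrix of order $n-n_0$ with first $N$ rows $U_1$ and remaining rows $U_2$. Choose it so that $U_2$ annihilates no nonzero $2s$-sparse vector, for example by orthonormalizing the rows of a Vandermonde matrix. The ensemble consists of the rows of
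$$\begin{bmatrix}\Phi&(I-\Phi\Phi^T)^{1/2}U_1\\0&U_2\end{bmatrix}.$$
These rows are orthonormal. They measure the entries of $Au+Sw$ and $U_2w$, where $\|S\|\le1$.

**Unit-norm version.** Suppose $n>n_0$. For each row $\phi$ of $\Phi$, take both vectors $(\pm\phi,\sqrt{1-\|\phi\|_2^2},0,\dots,0)$. Also take the coordinate vectors of $w$. Half the difference of two measurements, with added noise, simulates one measurement of an entry of $Au$.

Our lower bounds use priors, independent of $\delta$ and $m$, under which $w=0$, $Hu$ is constant and $u$ is bounded. Only the rows of $W$ and $\delta I$ then carry information. As in (2), replacing the outputs of $\delta I$ by pure noise changes the law of the transcript by at most $\delta\|u\|_\infty/2$ in total variation. So, up to an error that vanishes as $\delta\to0$ uniformly in $m$, we may assume that only rows of $W$ are measured.

For upper bounds, $\kappa$ denotes constants that may depend on $n,H,W,U_2$ but not on $\delta$ or the signal. Since there are finitely many supports, every $v$ has a companion $v^\circ$ with
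$$Hv^\circ=0,\qquad\operatorname{supp}v^\circ\subset\operatorname{supp}v,\qquad\|v-v^\circ\|_\infty\le\kappa\|Hv\|_2.\tag{5}$$

### 3.2 Encoding a discrete problem

An adaptive procedure must work on all $s$-sparse vectors, and most of them encode nothing. We now choose $H$ so that $Hu$ either determines $f(u)$ or forces $u$ to encode an instance of a discrete problem.

Let $\Omega_1,\dots,\Omega_s$ be finite alphabets with $|\Omega_1|=1$. Let $\mathcal X_0,\mathcal X_1\subset\prod_g\Omega_g$ have two properties.

- **(a)** Each $\mathcal X_\epsilon$ is the solution set of a system of equations $\sum_g\varphi_g(X_g)=0$ with real-valued functions $\varphi_g$.
- **(b)** Distinct words in the same $\mathcal X_\epsilon$ agree in fewer than $s/2$ positions.

Index $u$ by triples $(\epsilon,g,\omega)$ with $\epsilon\in\{0,1\}$ and $\omega\in\Omega_g$. We call $\epsilon$ the *copy*, and we omit $\omega$ when $g=1$. Take $f(u)=u_{0,1}$. The rows of $H$ are

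- $u_{0,1}+u_{1,1}$;
- $\sum_\omega u_{\epsilon,g,\omega}-u_{\epsilon,1}$, for each $\epsilon$ and each $g\ge2$;
- $\sum_{g,\omega}\varphi_g(\omega)u_{\epsilon,g,\omega}$, for each $\epsilon$ and each equation of $\mathcal X_\epsilon$.

For $X\in\mathcal X_\epsilon$, let $E_\epsilon(X)$ have ones at the $s$ coordinates $(\epsilon,g,X_g)$ and zeros elsewhere. All these vectors have the same image under $H$.

**Lemma 1.** *Let $F$ be a set of $s$-sparse vectors with $\|H(u-u')\|_2\le\eta$ for all $u,u'\in F$. Put $\tau=\kappa\eta$, with $\kappa$ from (5). Suppose $u^0,u^1\in F$ satisfy $|f(u^0)-f(u^1)|>2\tau$. Then there are a vector $o$ and a scalar $\Delta$, with $|\Delta|$ within $\tau$ of $|f(u^0)-f(u^1)|$, such that every $u\in F$ has exactly $s$ nonzeros and satisfies*
$$\|u-o-\Delta E_\epsilon(X)\|_\infty\le4\tau\qquad\text{for some }\epsilon\text{ and }X\in\mathcal X_\epsilon.$$

*Proof.* Let $u,u'\in F$ with $|f(u)-f(u')|>\tau$, and let $v^\circ$ be the companion of $u-u'$. Then $\Delta'=f(v^\circ)\ne0$. At each position $g$, the entries of $v^\circ$ sum to $\Delta'$ in copy $0$ and to $-\Delta'$ in copy $1$. Since $v^\circ$ is $2s$-sparse, each of these $2s$ sums has exactly one nonzero term. By (a),
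$$\|u-u'-\Delta'(E_0(X)-E_1(Y))\|_\infty\le\tau\qquad\text{for some }X\in\mathcal X_0,\ Y\in\mathcal X_1.\tag{6}$$
Moreover, the supports of $u$ and $u'$ each have size $s$, and they partition the support of $E_0(X)-E_1(Y)$.

Apply this to $(u^0,u^1)$, obtaining $\Delta,X^0,Y^0$. After exchanging $u^0$ and $u^1$ if necessary, $u^0$ has at least $s/2$ nonzeros in copy $0$. Then $u^1$ has the same number in copy $1$. Set $o=u^0-\Delta E_0(X^0)$, so that $\|u^1-o-\Delta E_1(Y^0)\|_\infty\le\tau$.

Now take any $u\in F$. If $|f(u)-f(u^1)|>\tau$, apply (6) to $(u,u^1)$. The nonzeros of $u^1$ in copy $1$ lie in the supports of both $E_1(Y)$ and $E_1(Y^0)$, so $Y=Y^0$ by (b). Each such entry is within $\tau$ of both $\Delta'$ and $\Delta$, so $|\Delta'-\Delta|\le2\tau$. Hence $u$ is within $4\tau$ of $o+\Delta E_0(X)$.

Otherwise $|f(u)-f(u^0)|>\tau$. The same argument for $(u^0,u)$ gives $X=X^0$ and places $u$ within $3\tau$ of $o+\Delta E_1(Y)$. ∎

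## 4 Two ensembles with large gains

### 4.1 An ensemble that requires many stages

**Theorem 4.** *If $Cr\log^3n\le s\le cn$, there is an ensemble of at least $n/2$ orthonormal vectors in $\mathbb R^n$ and an integer $r'\le Cr$ such that $\rho_{r'}(s)<\infty$ and*
$$\rho_r(s)\ge\frac{cn}{r\log^9n}\,\rho_{r'}(s).$$
*For $r=1$, the factor may be replaced by $cn$.*

Since $\rho_\infty\le\rho_{r'}$, Theorem 1 is sharp up to logarithms in this range. The case $r=2$ shows that no two-stage method is near-optimal for all ensembles.

Any two orthonormal systems of the same size differ by an orthogonal change of basis. So the theorem also holds for a fixed subset of the rows of the real Fourier transform, with a suitable orthonormal sparsity basis.

The proof uses the depth-robust graphs of Erdős, Graham and Szemerédi [10]. There is a constant $\alpha>0$ such that, for all sufficiently large $T$, some directed acyclic graph has $T$ vertices, at most $CT\log T$ edges, and the following property: deleting any set of at most $\alpha T$ vertices leaves a directed path on at least $\alpha T$ vertices. Such graphs are used to force sequential computation in cryptography [17]. Fix one with $\alpha T>r$ and $T\le Cr$.

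**The search problem.** Let $L=2^d$. Each edge $e$ carries a $d$-bit key $k_e\in\{0,\dots,L-1\}$, and each vertex $t$ carries a bit $\beta_t$. Vertex $t$ *owns* $\beta_t$ and the bits of its outgoing keys. It is hidden in one of $L$ cells, the one numbered
$$j_t=\sum_{e\text{ into }t}k_e\bmod L.$$
A vertex without parents has only the cell $0$. *Opening* the cell $(t,j)$ reveals whether $j=j_t$. If so, it also reveals the bits owned by $t$, and we say that $t$ is *found*. The goal is to determine the parity $\epsilon$ of $\sum_t\beta_t$.

**Lemma 2.** *Let all bits be independent and uniform. An algorithm that opens cells in $r$ rounds, and opens at most $\alpha LT/16$ cells in expectation, gets the parity wrong with probability at least $3/8$.*

*Proof.* Call $t$ *guessed* if it is found in a round at whose start one of its parents is not yet found.

Suppose that $t$ and its parent $p$ are both not yet found. The key on the edge $(p,t)$ affects the history only through the fact that $j_t$ avoids the opened cells. Given the history, $j_t$ is therefore uniform on the unopened cells of $t$.

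Let $Q$ be the total number of opened cells. If at most $L/2$ cells of $t$ were opened in earlier rounds, each new opening guesses $t$ with probability at most $2/L$. At most $2Q/L$ vertices ever have more than $L/2$ opened cells. The expected number of guessed vertices is thus at most $4\,\mathbb EQ/L\le\alpha T/4$.

With probability at least $3/4$, at most $\alpha T$ vertices are guessed, so some path on more than $r$ vertices avoids them. If all its vertices were found, they would be found in strictly increasing rounds, which is impossible. Hence some vertex $t$ is not found. Its bit $\beta_t$, and therefore the parity, is uniform given the history. ∎

*Proof of Theorem 4.* List all the bits as $b_1,\dots,b_B$, and let $t(i)$ be the owner of $b_i$. For $L\le n$ we have $B\le\bar B:=CT\log^2n$. Let $L$ be the largest power of two not exceeding $n/(18\bar B)$. The hypothesis on $s$ ensures $L\ge2$.

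*The encoding.* We first need a matrix $G\in\{0,\dots,7\}^{36B\times B}$ such that, for distinct bit strings $b$, the words $Gb\bmod8$ agree in fewer than a quarter of their positions. A uniformly random $G$ fails for a given difference $b-b'$ with probability at most $e^{-36B/32}$, by Hoeffding's inequality. There are fewer than $3^B$ differences, so such a matrix exists.

The word for $b$ has the following positions:

- the singleton position $1$;
- one position holding $(j_{t(i)},b_i)$ for each $i$;
- positions holding the $36B$ symbols of $Gb\bmod8$, each repeated equally often;
- binary positions holding the digits of the quotients in the reductions modulo $L$, $8$ and $2$ that define the $j_t$, the symbols and the parity.

There are at most $CB\log B$ positions other than code symbols. Repeat the code symbols as often as possible within $s$ positions, and fill the remainder with singletons. Since $s\ge Cr\log^3n$, the code symbols occupy at least $3s/4$ positions. Distinct words then differ in more than $9s/16$ positions, which gives (b).

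Each relation "remainder + modulus × quotient = sum" has the form required in (a). We impose one for each position $(j_{t(i)},b_i)$, one for each code position, and one fixing the parity to be $\epsilon$. The solution set $\mathcal X_\epsilon$ consists exactly of the words of the strings with parity $\epsilon$.

Take $H$ as in Section 3.2. For each bit $i$ and each cell $j$ of its owner, $W$ has the row
$$\sum_{\epsilon=0,1}\big(u_{\epsilon,g(i),(j,0)}-u_{\epsilon,g(i),(j,1)}\big),$$
where $g(i)$ is the position holding $(j_{t(i)},b_i)$. On the encoding of $b$, this row equals $(-1)^{b_i}$ if $j=j_{t(i)}$, and zero otherwise.

We have $n_0\le4LB+16s$ and $N\le5LB+20s$. For $s\le n/76$, it follows that $n_0+N+2s\le n$ and $n_0\le n/2$. We use the orthonormal version of the ensemble.

*The adaptive procedure.* Take $m=2n$. First measure every ensemble vector once, with noise vector $\zeta$, and let $(\widetilde u,\widetilde w)$ be the $s$-sparse least squares fit. Its fitted means are within $2\|\zeta\|_2$ of the true means. The rows $U_2$ give $\|\widetilde w-w\|_2\le\kappa\|\zeta\|_2$, and the other rows then give
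$$\|H(\widetilde u-u)\|_2\le\kappa\delta\|\zeta\|_2,\qquad\|\widetilde u-u\|_2\le\kappa\|\zeta\|_2/\delta.\tag{7}$$
We use this fit for every coordinate except $u_1$. The last two terms of (4) then have expectation at most $\kappa\delta^2$.

Let $F$ be the set of $s$-sparse $u'$ with
$$\|H(u'-\widetilde u)\|_2\le\delta^{1/2}/2\qquad\text{and}\qquad\|u'-\widetilde u\|_2\le\delta^{-3/2}.$$
For small $\delta$, (7) shows that $u\in F$ except with probability $e^{-1/(\kappa\delta)}$.

If $f$ varies by at most $\delta^{1/4}$ on $F$, output $f(\widetilde u)$. Otherwise apply Lemma 1, with $\eta=\delta^{1/2}$, to a pair whose values of $f$ differ by more than $\delta^{1/4}$. This yields $o$ and $\Delta$. If $u\in F$, then $u$ has exactly $s$ nonzeros, so $w=0$. Also, for small $\delta$, $W(u-o)/\Delta$ is entrywise within $1/2$ of $WE_\epsilon(X)$.

Now visit the vertices in topological order, using one batch for each. Compute $j_t$ from the keys already read. For each bit owned by $t$, measure its row at that cell $\lfloor n/B\rfloor$ times. Average, subtract the contribution of $o$, divide by $\Delta$, and read the bit from the sign. Finally output $f(o)+\Delta\mathbf 1\{\widehat\epsilon=0\}$, where $\widehat\epsilon$ is the parity obtained.

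Each average has variance at most $4B$. So if $u\in F$, some bit is misread with probability at most $Be^{-\Delta^2/32B}$. The event $u\in F$ therefore contributes at most
$$2\sup_\Delta\Delta^2\min\{1,Be^{-\Delta^2/32B}\}+o(1)\le CB\log B$$
to the risk as $\delta\to0$. In every case the output is within $\kappa\delta^{-3/2}$ of $f(\widetilde u)$. By (7) and Cauchy–Schwarz, the event $u\notin F$ contributes $o(1)$. These bounds are uniform in the signal, so for small $\delta$,
$$\gamma^2\rho_{T+1}(s)\le CB\log B.\tag{8}$$

*The lower bound.* Let $m$ be arbitrary, and put
$$\theta=\alpha/32,\qquad\mu^2=\theta^3LT^3/B^2,\qquad\ell=\lfloor m/(\theta LT)\rfloor.$$
Let $u=\mu E_\epsilon(X)$ encode a uniformly random bit string. By Section 3.1, we may assume that an $r$-stage procedure measures only rows of $W$. We simulate it by opening cells.

The first $\ell$ observations of a row have one of three Gaussian laws, with coordinate mean $0$, $\mu$ or $-\mu$. The pointwise minimum of their densities equals the minimum of the last two. It has mass $1-p$, where
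$$p\le\mu\sqrt\ell/\sigma\le\theta T/B.$$

Mark each row independently with probability $p$. For an unmarked row, draw its first $\ell$ observations from the normalized minimum, which requires no knowledge of the signal. For a marked row, open its cell in the first round and draw from the appropriate remainder law. Also open the cell of any row in the round in which its measurement count first exceeds $\ell$. Its mean is then known, so further observations can be generated.

This simulation is exact and takes $r$ rounds. The expected number of opened cells is at most
$$pLB+m/(\ell+1)\le2\theta LT=\alpha LT/16.$$
Since $f(u)=\mu\mathbf 1\{\epsilon=0\}$, Lemma 2 shows that, for small $\delta$, the error in $f(u)$ is at least $\mu/2$ with probability at least $1/4$. Thus $\gamma^2\rho_r(s)\ge\mu^2/16$. Together with (8),
$$\frac{\rho_r(s)}{\rho_{T+1}(s)}\ge\frac{cLT^3}{B^3\log B}\ge\frac{cnT^3}{\bar B^4\log n}\ge\frac{cn}{r\log^9n}.$$

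*The case $r=1$.* Use instead the graph with the single edge $1\to2$, and multiply the rows of $W$ for bits owned by vertex $1$ by $n$. Vertex $1$ has only one cell, so $n_0+N=O(L+s)$ and we may take $L$ of order $n$.

The adaptive procedure reads each of the $d+1$ bits of vertex $1$ once and then reads $\beta_2$ at least $n/2$ times. It errs with probability at most $(d+1)e^{-n\Delta^2/16}+e^{-\Delta^2/32}$. Hence $\gamma^2\rho_3(s)\le C$.

For the lower bound, take $\mu=\sqrt L/4$ and condition on a nonadaptive design and on all bits except $\beta_2$. Only the row for $\beta_2$ at cell $j_2$ distinguishes the two remaining signals. If it is used $m_{j_2}$ times, their total variation distance is at most $\mu\sqrt{m_{j_2}/m}$. Since $j_2$ is uniform and independent of the design, this has mean at most $1/4$. Therefore $\gamma^2\rho_1(s)\ge cL\ge cn$. ∎

### 4.2 A gain that survives an uncertain sparsity level

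Lemma 1 relies on the exact value of $s$. Our last result shows that a gain close to the limit in Theorem 3 persists when the adaptive procedure must handle any constant multiple of $s$ nonzeros. In this subsection $c$ and $C$ may depend on that multiple, and the notation of Section 4.1 is no longer in force.

**Theorem 5.** *Let $\lambda\ge2$ be an integer. If $C\log n\le s\le cn/\log n$, there is a finite ensemble of unit vectors in $\mathbb R^n$ such that $\rho_2(\lambda s)<\infty$ and*
$$\rho_1(s)\ge\frac{cs}{\log^7n}\,\rho_2(\lambda s).$$

The signal will carry markers that show which coordinate should be measured while concealing its sign. The concealment uses moment matching, as in lower bounds for nonsmooth functionals [5] and for estimating a null distribution [4].

**Lemma 3.** *Let $J\ge1$ be an integer and let $0<\Delta\le1/2$. There is a random variable $X\in[-1,1]$ with $\mathbb P(X\ne-\Delta)\le2J\Delta$ and the following property. If $\|a\|_2\le\sigma/2$ and $z\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, then the laws of $Xa+z$ and $-Xa+z$ are within $2^{-J}$ in total variation.*

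*Proof.* For an odd polynomial $P$ of degree at most $J$, Bernstein's inequality gives $|P(\Delta)|\le2J\Delta\max_{[-1,1]}P$. By the separation theorem, there is a random variable $Y\in[-1,1]$ with $2J\Delta\,\mathbb EY^k=\Delta^k$ for all odd $k\le J$. Let $X=-\Delta$ with probability $1/(1+2J\Delta)$, and let $X=Y$ otherwise. The odd moments of $X$ vanish up to order $J$.

Project onto $a$ and expand the two densities in the Hermite polynomials $\mathrm{He}_k$. Since $\mathbb E|\mathrm{He}_k|\le\sqrt{k!}$ under the standard normal law, the total variation distance is at most $\sum_{k>J}2^{-k}/\sqrt{k!}\le2^{-J}$. ∎

*Proof of Theorem 5.* Set
$$K=16\lambda,\quad Q=16K,\quad T=\lceil6Q\log n\rceil,\quad L=\lfloor s/4T\rfloor,\quad b=4\lambda s.$$
We may assume $s\ge8T$, so that $L\ge s/8T$. Random selection and the Chernoff bound give $L$ words in $\{1,\dots,Q\}^T$, any two of which agree in at most $2T/Q$ positions. There are $QT$ *blocks* $\beta=(t,q)$. We write $j\in\beta$ if the $j$th word has symbol $q$ in position $t$.

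*The ensemble.* The vector $u$ consists of a scalar $f$, a vector $\nu\in\mathbb R^L$, and vectors $p_\beta\in\mathbb R^b$ and $h_\beta\in\mathbb R^{2L}$ for each block. Its dimension is $O(s\log n)$, which is less than $n$.

Let $\nu_\beta$ be $\nu$ with the entries outside $\beta$ set to zero. Let $V$ be a $2L\times(L+b)$ Cauchy matrix, so that all its square submatrices are invertible. The equations $Hu=0$ are
$$f=\sum_j\nu_j,\qquad\sum_lp_{\beta,l}=\sqrt b\sum_{j\in\beta}\nu_j,\qquad h_\beta=V(\nu_\beta,p_\beta).$$
Write $\bar p_\beta$ for $p_\beta$ with its mean subtracted. The rows of $W$ measure each $\nu_j$ and each $\langle g,\bar p_\beta\rangle$ with $g\in\{\pm1\}^b$. We use the unit-norm version of the ensemble.

*Sparse solutions of $Hu=0$.* Consider a solution with at most $2\lambda s$ nonzeros. Call $\beta$ *active* if $(\nu_\beta,p_\beta)\ne0$. By the choice of $V$, an active block has more than $2L$ nonzeros in $(\nu_\beta,p_\beta,h_\beta)$, and hence more than $L$ in $(p_\beta,h_\beta)$. So at most $2\lambda s/L\le KT$ blocks are active.

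Fewer than $4K$ indices $j$ lie in $T/2$ or more active blocks. Indeed, $4K$ such indices would together cover at least
$$2KT-\binom{4K}2\frac{2T}Q>KT$$
active blocks. In particular, $\nu$ has fewer than $4K$ nonzeros.

Each $j\in\operatorname{supp}\nu$ therefore lies in at least $T-4K\cdot2T/Q=T/2$ blocks that contain no other index of $\operatorname{supp}\nu$. In such a block, $p_\beta$ has mean $\nu_j/\sqrt b$ and at least $b/2$ zero entries. Hence $\|\bar p_\beta\|_2^2\ge\nu_j^2/2$. For uniformly random $g$, the Paley–Zygmund inequality gives
$$\mathbb P\big(|\langle g,\bar p_\beta\rangle|\ge|\nu_j|/2\big)\ge1/12.\tag{9}$$

*The two-stage procedure.* Take $m=11n$. This suffices to measure each coordinate of $w$ once and to simulate $5n$ measurements of rows of $A$.

In the first stage, measure $w$, the rows of $\delta^{-1}H$ and $\delta I$, and each $\nu_j$ once. Let $\zeta$ be the noise in the simulated measurements, and let $\widetilde u$ be the $\lambda s$-sparse least squares fit to them. Then (7) holds, so the last two terms of (4) are negligible for small $\delta$.

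In the same stage, choose $P=\lceil C\log n\rceil$ independent random sign vectors for each block, and measure each $\lfloor n/(QTP)\rfloor$ times. Average and subtract the contribution of $\widetilde u$. This gives readings of $v=u-\widetilde u$ with noise variance at most $C\log^2n$.

Let $\tau=C\log^{3/2}n$. Flag a block if one of its readings exceeds $\tau$ in absolute value. The *candidates* are the indices in at least $T/2$ flagged blocks; if there are more than $4K$, keep any $4K$ of them. In the second stage, measure $\nu_j$ exactly $\lfloor n/4K\rfloor$ times for each candidate. Output $f(\widetilde u)$ plus the sum of the averaged readings, each with $\widetilde\nu_j$ subtracted.

To analyze this, let $v^\circ$ be the companion of $v$ from (5), with component $\nu^\circ$. It is a $2\lambda s$-sparse solution of $Hu=0$, and it is independent of the sign vectors. For small $\delta$, the following hold except with probability $Cn^{-10}$:

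- every reading, in either stage, is within $\tau$ of its value on $v^\circ$, and $|f(v)-f(v^\circ)|\le1$;
- in every block to which (9) applies, the event in (9) occurs for some chosen sign vector.

On this event only active blocks are flagged, so there are fewer than $4K$ candidates. Every $j$ with $|\nu_j^\circ|>4\tau$ is among them. Since $\nu^\circ$ has fewer than $4K$ nonzeros, the error is at most $C\tau$.

In every case, the error is at most $2(\sqrt L+1)\|\zeta\|_2$ plus the second-stage noise. Its fourth moment is thus at most $Cn^6$, and the exceptional event is negligible by Cauchy–Schwarz. We conclude that
$$\gamma^2\rho_2(\lambda s)\le C\log^3n.\tag{10}$$

*The lower bound.* Let $m$ be arbitrary, and put
$$J=\lceil\log_2(10Tb)\rceil,\qquad\Delta=\frac{s}{80JbT},\qquad\mu=\frac{\Delta\sqrt b}4.$$
Choose $j\in\{1,\dots,L\}$ and $\xi\in\{\pm1\}$ uniformly. Set $\nu=\xi\mu e_j$ and $f=\xi\mu$. For each of the $T$ blocks containing $j$, set
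$$p_\beta=\frac\xi4\Big(\Delta\mathbf 1+\sum_{l<b}X_{\beta,l}(e_l-e_b)\Big),$$
where the $X_{\beta,l}$ are independent copies of the variable in Lemma 3. Set the other $p_\beta$ to zero, and define each $h_\beta$ by its equation. Then $Hu=0$.

Let $Z$ count the $X_{\beta,l}$ that differ from $-\Delta$. We have $\|u\|_0\le2+T(2L+1)+Z\le3s/4+Z$ and $\mathbb EZ\le s/40$. So $u$ is $s$-sparse with probability at least $9/10$.

Fix $j$ and a nonadaptive design made of rows of $W$. A sign row in a block containing $j$ has mean
$$\frac14\sum_{l<b}\xi X_{\beta,l}(g_l-g_b).$$
Each $\xi X_{\beta,l}$ thus enters the observations through a vector of norm at most $\sqrt m/2=\sigma/2$. Flip the signs of these variables one at a time, conditioning on the others. By Lemma 3, the law changes by at most $Tb\,2^{-J}\le1/10$ in total variation.

If $\nu_j$ is measured $m_j$ times, flipping its sign changes the law by at most $\mu\sqrt{m_j/m}$. The average of this over $j$ is at most $\mu/\sqrt L\le1/10$.

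So any guess of $\xi$ is wrong with probability at least $2/5$. Restoring the rows $\delta I$ changes this by $o(1)$. Hence, with probability at least $1/4$, the signal is $s$-sparse and the error in $f$ is at least $\mu$. This gives
$$\gamma^2\rho_1(s)\ge\mu^2/4\ge cs/\log^4n,$$
and (10) completes the proof. ∎

## 5 Discussion

The logarithmic limit on the minimax value of adaptivity does not extend to general ensembles. In the range of Theorem 4 the gain can be of order $n$, and the worst-case price of using only $r$ stages is $n/r$ up to logarithms. For $s\le n^{1/2-\varepsilon}$, Theorem 2 shows that this behavior ends by the time $r$ reaches order $s\log n$. The restriction on $r$ in Theorem 4 is therefore necessary there, up to logarithms.

Our ensembles were built for these comparisons, and they are badly conditioned on some sparse vectors. Some weakness of this kind is unavoidable. By [1], an ensemble of unit vectors that attains the usual compressive sensing rate gains at most a logarithm. We do not claim a polynomial minimax gain for a standard imaging system, and the procedures in Theorems 2–5 are not designed to be computationally efficient.

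We have not optimized the logarithmic factors. We also do not know whether the factor $s\log n$ in Theorem 2 is needed, or how much a few extra stages can improve Theorem 3.
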